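# A Secant Method of Optimal, Dimension-Independent Order for Nonlinear Least Squares Problems with Hidden Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A structured secant method for nonlinear least squares is constructed that derives extra secant equations from Jacobian differences. Consider a minimizer with Lipschitz second derivatives, a positive definite Hessian and a Jacobian of full rank. For almost every choice of probing directions, the R-order per evaluation of residual and Jacobian is at least the positive root of $t^{q+1}=t^q+1$. Here $q\le n$ is an invariant of the second fundamental form of the model surface. If that form splits into blocks of size at most $b$, then $q\le 2b$, and $q\le b+1$ when the blocks are regular. The method is told neither the blocks nor their size. On these two classes no deterministic method can guarantee a higher order. In particular, under the same assumptions, sums of $K$ real exponentials and strictly proper rational functions of degree $K$ are fitted to $3K$ or more points with order at least $1.465$, whatever $K$, the parametrization and the size of the residual.

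## 1. Introduction

We consider the minimization of

$$f(x)=\tfrac12\|r(x)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$

With $A(x)$ the Jacobian of $r$, the gradient and Hessian of $f$ are

$$g=A^Tr,\qquad G=A^TA+S,\qquad S=\sum_{i=1}^m r_i\nabla^2r_i. \tag{2}$$

An *evaluation* returns $r$ and $A$ at one point. Second derivatives are not available.

The Gauss–Newton method omits $S$, and in general converges at best linearly when the residual at the solution is nonzero. Structured secant methods [1,6] estimate $S$, and hybrid methods [8] switch to a quasi-Newton update. Yabe and Takahashi [19] approximate $G$ by $(A+L)^T(A+L)$. Xu, Ma and Kong [18] use generalized inverses to derive a class of such updates, and prove linear invariance and local superlinear convergence. The methods of [12,20] are quadratic at zero residual and superlinear otherwise.

At nonzero residual these results give no better order than is known for unstructured problems. Let $\tau_q$ be the positive root of

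$$t^{q+1}=t^q+1. \tag{3}$$

Thus $\tau_0=2$, $\tau_1\approx1.618$, $\tau_2\approx1.466$, $\tau_{100}\approx1.034$, and $\tau_q$ decreases to $1$. The benchmark in $n$ variables is $\tau_n$, the order of the sequential secant method [16], which some rank-one updates also attain [9]. The dependence on $n$ can be reduced when the user supplies a sparsity pattern or element functions [5,10,14].

The secant condition in [18] involves the $m\times n$ matrix $A_{k+1}-A_k$ through one combination of its rows. We ask whether the other combinations can give an order independent of $n$, in a method that remains invariant and is given no structural information. The answer depends on an integer $\kappa\le n$, the *index*, defined in Section 2. Under assumptions (A1) and (A2) below we prove the following.

1. The method of Section 2 has R-order at least $\tau_\kappa$ per evaluation, and at least $2$ at zero residual, without knowing $\kappa$. This holds for almost every choice of probing directions, and for one explicit choice on every problem (Theorem 4.3).
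2. The index is unchanged by nonlinear changes of variables and by nonsingular affine maps of the residual. If the second fundamental form splits into blocks of size at most $b$, then $\kappa\le2b$, and $\kappa\le b+1$ for regular blocks. Exponential and rational fitting with enough data have $\kappa\le2$ (Section 3). Every residual Hessian may be dense and of full rank.
3. The orders $\tau_{2b}$ and $\tau_{b+1}$ are the best that deterministic methods can guarantee on these classes. Deterministic methods that see only $f$ and $g$ cannot guarantee any order above $1$ independent of $n$, even for $b=1$ (Theorem 5.2).

Several ingredients come from earlier work. The role of intrinsic curvature in least squares is classical [2]. The algebra used below is a form of the centroid of a bilinear map, a standard tool for finding direct sum decompositions [3,11]. Recovering a diagonal tensor from two slices is Jennrich's method (see [13]), and Dreesen, Ishteva and Schoukens [7] decouple polynomial maps by decomposing stacked Jacobians. Cyclic refreshing of difference directions appears in [14,17], and the lower bounds use a resisting oracle [15]. To our knowledge, the secant equations generated by this algebra and the resulting optimal orders are new.

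Section 2 derives the update, Section 3 treats invariance and bounds the index, Section 4 proves convergence, and Section 5 proves optimality. The assumptions on a solution $x^*$ are:

**(A1)** $r$ has Lipschitz continuous second derivatives near $x^*$.

**(A2)** $g(x^*)=0$, $G^*=G(x^*)$ is positive definite, and $A^*=A(x^*)$ has rank $n$.

We write $S^*=S(x^*)$. Spaces of matrices and linear maps carry the Frobenius inner product, and $\|\cdot\|$ is the 2-norm. If $e_N$ is the error after $N$ evaluations, *order at least $\tau$* means $\liminf_N N^{-1}\ln\ln(1/e_N)\ge\ln\tau$.

## 2. Updating Formulae

For $\lambda\in\mathbb R^m$ let $H(\lambda)=\sum_i\lambda_i\nabla^2r_i(x^*)$, and put

$$\mathcal H=\{H(\lambda):A^{*T}\lambda=0\},\qquad \mathcal C=\{Z\in\mathbb R^{n\times n}:Z\mathcal H\subset\mathcal H\}. \tag{4}$$

The space $\mathcal H$ consists of the components of the second fundamental form of the surface $x\mapsto r(x)$. It contains $S^*$, because $g(x^*)=0$. For $Z\in\mathcal C$ and $H\in\mathcal H$ the matrix $ZH$ is symmetric, so $ZH=HZ^T$. In particular,

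$$S^*\delta=\gamma\quad\Longrightarrow\quad S^*(Z^T\delta)=Z\gamma\quad\text{for all }Z\in\mathcal C. \tag{5}$$

One secant pair therefore yields many, if $\mathcal C$ can be found. Jacobian differences along the columns of $V\in\mathbb R^{n\times q}$ reveal, approximately, the space $\mathcal HV=\{HV:H\in\mathcal H\}$. From it one can compute

$$\mathcal C(V)=\{Z:Z\mathcal HV\subset\mathcal HV\}\supset\mathcal C.$$

**Definition.** The matrix $V$ is *sufficient* if

- (i) $\mathcal C(V)=\mathcal C$, and
- (ii) the columns of the matrices $Z^TV$, $Z\in\mathcal C$, span $\mathbb R^n$.

The *index* $\kappa$ is the least number of columns of a sufficient matrix.

The identity is sufficient, so $1\le\kappa\le n$. Rescaling columns does not affect sufficiency.

**Lemma 2.1.** *If $V$ satisfies* (ii)*, the map $H\mapsto HV$ is injective on $\mathcal H$. The sufficient matrices form an open subset of $\mathbb R^{n\times q}$. If this set is nonempty, its complement lies in the zero set of a nonzero polynomial of degree at most $3n^4$.*

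*Proof.* If $HV=0$, then $HZ^TV=ZHV=0$ for all $Z\in\mathcal C$, and (ii) gives $H=0$.

Let $H_1,\dots,H_p$ be a basis of $\mathcal H$, and consider the linear system

$$ZH_aV=\sum_c\mu_{ac}H_cV,\qquad a=1,\dots,p,$$

in the unknowns $(Z,\mu)$. Under (ii), $Z$ determines $\mu$, so the solution space has dimension $\dim\mathcal C(V)$. Condition (i) then says that the system has rank at least $n^2+p^2-\dim\mathcal C$. Condition (ii) says that another matrix has rank $n$. Both matrices are linear in $V$, so sufficiency is an open condition. Given one sufficient matrix, take a nonzero minor of the required size from each. Their product is the desired polynomial. ∎

**The update.** Let $q\ge1$, and let $[j]\in\{1,\dots,q\}$ be congruent to $j$ modulo $q$. Suppose we have points $z_{k-q},\dots,z_k$, positive scales $\rho_j$ and a threshold $\theta$. Write $A_j=A(z_j)$, and let $\dagger$ denote the Moore–Penrose inverse. For $k-q\le j<k$ set

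$$\omega_{[j]}=\frac{z_j-z_k}{\rho_j},\qquad D_{[j]}=(I-A_kA_k^\dagger)\frac{A_j-A_k}{\rho_j}.$$

Define $\Omega$, a linear map $\mathcal E:\mathbb R^m\to\mathbb R^{n\times q}$, and $Y$ by

$$\Omega=[\omega_1,\dots,\omega_q],\qquad \mathcal E\lambda=[D_1^T\lambda,\dots,D_q^T\lambda],\qquad Y=\mathcal E\,r(z_k).$$

Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors of $\mathcal E$ whose singular values exceed $\theta$. Its range estimates $\mathcal H\Omega$.

Let $\mathcal F$ be the linear map that sends $Z\in\mathbb R^{n\times n}$ to the operator $W\mapsto(I-\Pi)(Z\,\Pi W)$ on $\mathbb R^{n\times q}$. Let $Z_1,\dots,Z_d$ be an orthonormal basis of the spectral subspace of $\mathcal F^T\mathcal F$ for eigenvalues at most $\theta^2$. This subspace estimates $\mathcal C(\Omega)$. Collect the secant pairs suggested by (5),

$$\Delta=[Z_1^T\Omega,\dots,Z_d^T\Omega],\qquad \Gamma=[Z_1Y,\dots,Z_dY],$$

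and put

$$S_k=\tfrac12\left(\Gamma\Delta^\dagger+(\Gamma\Delta^\dagger)^T\right),\qquad B_k=A_k^TA_k+S_k. \tag{6}$$

For $q=0$ put $S_k=0$.

**A run.** Let $V=[v_1,\dots,v_q]$ have unit columns, and let $0<\|g(x)\|<1$. Put

$$\theta=\|g(x)\|^{1/4},\qquad \rho_{-q}=\dots=\rho_{-1}=\theta^2,\qquad\rho_0=\theta^3,\qquad\rho_{k+1}=\rho_k\rho_{k-q}/\theta. \tag{7}$$

The run from $x$ with matrix $V$ starts with $x_j=x$ for $-q\le j\le0$ and computes

$$z_j=x_j+\rho_jv_{[j]}\quad(j\ge-q),\qquad x_{k+1}=z_k-B_k^{-1}g(z_k)\quad(k\ge0). \tag{8}$$

Only the points $z_j$ are evaluated, so each step costs one evaluation. For the empty matrix ($q=0$) we take $z_j=x_j$, which gives the Gauss–Newton method.

**The algorithm.** Fix a finite list of matrices with unit columns. Order it by number of columns, starting with the empty matrix. Stop whenever $g(x)=0$. Stage $\nu=1,2,\dots$ has two steps.

1. Replace $x$ by the result of a steepest descent step, with Armijo backtracking from step length $1$.
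2. For each $V$ in the list, provided $\|g(x)\|<1$, start a run from $x$. Continue it for $k=1,\dots,\nu$ as long as $B_{k-1}$ is positive definite and
$$\|z_k-x\|\le\theta,\qquad\|g(z_k)\|\le\rho_k/\theta. \tag{9}$$
Then replace $x$ by a point of least $f$ among $x$ and the $z_k$ that passed these tests. If all $\nu$ points passed, end the stage.

The *short list* consists of the matrices $[v_1,\dots,v_q]$, $0\le q\le n$, for given unit vectors $v_1,\dots,v_n$. The *long list* consists of all matrices with at most $n$ columns and entries in $\{1,\dots,3n^4+1\}$, with the columns then normalized. The long list serves only to remove the exceptional set of directions.

## 3. Invariance and the Index

Definition (4), and hence the index, makes sense at any point.

**Theorem 3.1.** *The index at a point is unchanged by a local $C^2$ diffeomorphism of the variables, and by $r\mapsto Wr+c$ with $W$ nonsingular. The iterates are unchanged by orthogonal transformations of $r$. If the algorithm is run in coordinates in which $A^TA=I$ at the starting point, it is also invariant under nonsingular affine transformations of $x$, the directions being transformed along with $x$.*

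*Proof.* Let $x=\Phi(\tilde x)$, with derivative $T$ at the point. If $A^T\lambda=0$, the term of the chain rule that contains $\nabla^2\Phi$ vanishes. Hence $\widetilde{\mathcal H}=T^T\mathcal HT$. The maps $V\mapsto T^{-1}V$ and $Z\mapsto T^TZT^{-T}$ preserve (i) and (ii). Under $r\mapsto Wr+c$, normal vectors correspond through $\lambda\mapsto W^T\lambda$, and $\mathcal H$ is unchanged.

If $U$ is orthogonal, $r\mapsto Ur$ replaces $\mathcal E$ by $\mathcal EU^T$. It leaves $\Pi$, $Y$, $A^TA$, $f$ and $g$ unchanged.

Finally, two coordinate systems with $A^TA=I$ at the starting point differ by a translation and an orthogonal map $U$. The induced maps $W\mapsto UW$ and $Z\mapsto UZU^T$ are isometries, so every step commutes with this change. ∎

Say that $\mathcal H$ *splits into blocks of size at most $b$* if there are linear coordinates $(\xi_0,\xi_1,\dots,\xi_K)$ in which

$$\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_K,$$

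where $\mathcal H_j$ consists of quadratic forms in $\xi_j\in\mathbb R^{b_j}$ alone and $b_j\le b$ for $j\ge1$. Neither $K$ nor the dimension of $\xi_0$ is restricted. Block $j$ is *regular* if $\mathcal H_jv=\mathbb R^{b_j}$ for some $v$, and hence for almost every $v$. For example, the space of all quadratic forms in $\xi_j$ is regular.

**Theorem 3.2.** *If $\mathcal H$ splits into blocks of size at most $b$, then $\kappa\le2b$. If the blocks are regular, then $\kappa\le b+1$.*

*Proof.* Take $q=2b$ or $q=b+1$, respectively. Partition $V$ into block rows $V_j$ and $Z$ into blocks $Z_{ji}$. For almost every $V$, each $V_i$ with $i\ge1$ has full row rank.

Let $Z\in\mathcal C(V)$, $i\ge1$ and $H\in\mathcal H_i$. There are matrices $H_j'\in\mathcal H_j$ such that

$$Z_{0i}HV_i=0,\qquad Z_{ji}HV_i=H_j'V_j\quad(j\ge1).$$

Thus $Z_{0i}H=0$ and $Z_{ii}H=H_i'$. For $j\ge1$ with $j\ne i$ we obtain

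$$Z_{ji}HV_ic=0\qquad\text{for all }c\in\ker V_j. \tag{10}$$

If $q=2b$, the rows of $V_i$ and $V_j$ together are independent for almost every $V$. Then $V_i\ker V_j=\mathbb R^{b_i}$, and (10) gives $Z_{ji}H=0$.

If $q=b+1$, every $V_j$ has a nonzero null vector $c$. By regularity, $\mathcal H_iV_ic=\mathbb R^{b_i}$ for almost every $V_i$. Since (10) holds for all $H\in\mathcal H_i$, Fubini's theorem gives $Z_{ji}=0$ for almost every $V$.

In both cases $ZH=H_i'\in\mathcal H$, which proves (i). For (ii), note that $\mathcal C$ contains the block projectors, and these produce vectors spanning each block $i\ge1$. It also contains every $Z$ supported in block column $0$, and for these the columns of $Z^TV$ span block $0$. ∎

**Corollary 3.3.** *Assume that the Jacobian has full rank at the point considered.*

*(a) Let $r=\sum_{j=1}^Kc_j\phi_j(\xi_j)-y$, with unknowns $c_j\in\mathbb R$ and $\xi_j\in\mathbb R^b$. Suppose the $K(b+1)(b+2)/2$ vectors given by the $\phi_j$ and their first and second partial derivatives are linearly independent. Then $\kappa\le b+1$.*

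*(b) Let $r_i=\sum_{j=1}^Kc_je^{\xi_jt_i}-y_i$, with $m\ge3K$ distinct real nodes $t_i$. Then $\kappa\le2$.*

*(c) Let $r_i=P(t_i)/Q(t_i)-y_i$, where $Q$ is monic of degree $K$, $\deg P<K$, and the coefficients are the unknowns. If there are $m\ge3K$ distinct real nodes, none a zero of $Q$, then $\kappa\le2$.*

*The same bounds hold after any local $C^2$ diffeomorphism of the unknowns and any nonsingular weighting of the residual.*

*Proof.* (a) Full rank forces $c_j\ne0$. So $\lambda$ is normal exactly when it is orthogonal to all the $\phi_j$ and their first derivatives. Then $H(\lambda)$ has the block $c_j\nabla^2(\lambda^T\phi_j)$ in $\xi_j$ and is zero elsewhere. By independence, these blocks can be arbitrary symmetric matrices. Theorem 3.2 applies with $\xi_0=(c_1,\dots,c_K)$.

(b) Full rank forces the $\xi_j$ to be distinct. A nontrivial combination of the functions $t^ae^{\xi_jt}$, $a=0,1,2$, has at most $3K-1$ real zeros, by Rolle's theorem. So (a) applies with $b=1$.

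(c) The first and second derivatives of $P/Q$ along $(\dot P,\dot Q)$ are

$$\frac{\dot PQ-P\dot Q}{Q^2},\qquad-\frac{2\dot P\dot Q}{Q^2}+\frac{2P\dot Q^2}{Q^3}.$$

By full rank, $P$ and $Q$ are coprime, and the tangent space consists of the samples of all $N/Q^2$ with $\deg N<2K$. Sampling is injective on the functions $N/Q^3$ with $\deg N<3K$. Hence normal vectors induce exactly those functionals of $N$ that vanish on multiples of $Q$. These are the functionals $\ell$ on the algebra $\mathcal A=\mathbb R[t]/(Q)$. Since $P$ is invertible in $\mathcal A$, the space $\mathcal H$ consists of all forms $\dot Q\mapsto\ell(\dot Q^2)$.

Take $\xi_0=\dot P$ and $\xi_1=\dot Q$. Let the two columns of $V$ have $\xi_1$-components $1$ and $t$, and let $X$ denote multiplication by $t$ in $\mathcal A$. The members of $\mathcal HV$ have block rows $0$ and $[\ell,X^T\ell]$. So $Z\in\mathcal C(V)$ exactly when $Z_{01}=0$ and $Z_{11}^T$ commutes with $X$. The latter means that $Z_{11}^T$ is multiplication by some $a\in\mathcal A$.

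Such a $Z$ sends the form of $\ell$ to the form of $\ell(a\,\cdot)$, which proves (i). Since $a$ and block column $0$ of $Z$ are arbitrary, $Z^Tv_1$ ranges over $\mathbb R^n$, which proves (ii).

The last assertion follows from Theorem 3.1. ∎

## 4. Convergence Properties

We first show that (6) approximates all of $S^*$, although it uses differences in only $q$ directions.

**Lemma 4.1.** *Assume* (A1) *and* (A2)*, and let $V\in\mathbb R^{n\times q}$ be sufficient. There are constants $c,\theta_0>0$ and a neighbourhood $\mathcal U$ of $V$ with the following property. If $\theta\le\theta_0$, $\rho_k\le\dots\le\rho_{k-q}\le\theta^2$, $\Omega\in\mathcal U$, and $\|z_j-x^*\|\le2\rho_j$ for $k-q\le j\le k$, then*

$$\|S_k-S^*\|\le c\rho_{k-q}.$$

*Proof.* By Lemma 2.1, we can take $\mathcal U$ compact and consisting of sufficient matrices. Put $\delta=\rho_{k-q}$ and $P^*=I-A^*A^{*\dagger}$. All estimates below are uniform in $\Omega\in\mathcal U$.

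Since $A^*$ has full rank, $I-A_kA_k^\dagger=P^*+O(\delta)$. By (A1),

$$\rho_j^{-1}(A_j-A_k)^T\lambda=H(\lambda)\omega_{[j]}+O(\rho_j\|\lambda\|).$$

Since also $P^*r(x^*)=r(x^*)$, it follows that

$$\mathcal E=\mathcal E_0+O(\delta),\qquad Y=S^*\Omega+O(\delta),\qquad\text{where }\mathcal E_0\lambda=H(P^*\lambda)\Omega.$$

The range of $\mathcal E_0$ is $\mathcal H\Omega$, which has dimension $\dim\mathcal H$ throughout $\mathcal U$. So the nonzero singular values of $\mathcal E_0$ are bounded away from zero. As $\delta\le\theta^2$, for small $\theta$ exactly $\dim\mathcal H$ singular values of $\mathcal E$ exceed $\theta$. The perturbation bound for spectral subspaces separated by a fixed gap [4], applied to $\mathcal E\mathcal E^T$, shows that $\Pi$ is within $O(\delta)$ of the projector onto $\mathcal H\Omega$.

Hence $\mathcal F=\mathcal F_0+O(\delta)$, where $\mathcal F_0$ is formed from the exact projector. The map $\mathcal F_0$ depends continuously on $\Omega$ and has the fixed kernel $\mathcal C(\Omega)=\mathcal C$. By the same argument, the projector $\sum_aZ_a\otimes Z_a$ is within $O(\delta)$ of the projector onto $\mathcal C$.

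The matrices

$$\Gamma\Delta^T=\sum_aZ_aY\Omega^TZ_a,\qquad\Delta\Delta^T=\sum_aZ_a^T\Omega\Omega^TZ_a$$

depend linearly on that projector. They are therefore within $O(\delta)$ of $\Gamma_0\Delta_0^T$ and $\Delta_0\Delta_0^T$, where $\Gamma_0,\Delta_0$ are formed from an orthonormal basis of $\mathcal C$ with $S^*\Omega$ in place of $Y$. By (5), $\Gamma_0=S^*\Delta_0$. By (ii), $\Delta_0\Delta_0^T$ is uniformly positive definite on $\mathcal U$. Thus

$$\Gamma\Delta^\dagger=\Gamma\Delta^T(\Delta\Delta^T)^{-1}=S^*+O(\delta),$$

and taking the symmetric part preserves this estimate. ∎

Write $\rho_k=\theta^{1+u_k}$. By (7), $u_{k+1}=u_k+u_{k-q}$, with $u_0=2$ and $u_j=1$ for $j<0$. Induction using (3) gives

$$u_k\ge\tau_q^k,\qquad \rho_k\le\theta\rho_j\quad(k\ge0,\ -q\le j<k). \tag{11}$$

**Theorem 4.2.** *Assume* (A1) *and* (A2)*. Let $V\in\mathbb R^{n\times q}$ be sufficient with unit columns, or let $q=0$ and $S^*=0$. For every $x\ne x^*$ close enough to $x^*$, the run* (8) *is well defined, every $B_k$ is positive definite, and*

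$$\|z_k-x^*\|\le2\rho_k\le2\theta^{1+\tau_q^k},\qquad k\ge0.$$

*Proof.* We show by induction that $\|x_j-x^*\|\le C_1\theta\rho_j$. For $j\le0$ this follows from $\|x-x^*\|\le C_0\|g(x)\|=C_0\theta^4$, provided $C_1\ge C_0$.

Suppose the bound holds for $j\le k$, and that $C_1\theta\le1$. Then $\|z_j-x^*\|\le2\rho_j$. For $k-q\le j<k$, (11) gives

$$\|\omega_{[j]}-v_{[j]}\|=\|x_j-z_k\|/\rho_j\le(C_1+2)\theta.$$

So $\Omega\in\mathcal U$ for small $\theta$, and Lemma 4.1 gives $B_k=G^*+O(\rho_{k-q})$. If $q=0$ and $S^*=0$, this estimate is immediate. Thus $B_k$ is uniformly positive definite. Now

$$x_{k+1}-x^*=B_k^{-1}\left[(B_k-G^*)(z_k-x^*)-\bigl(g(z_k)-G^*(z_k-x^*)\bigr)\right].$$

Its norm is at most $C_2\rho_{k-q}\rho_k=C_2\theta\rho_{k+1}$, where $C_2$ is independent of $C_1$, $k$ and $\theta$. Taking $C_1=\max(C_0,C_2)$, and then $\theta$ small, completes the induction. ∎

For the full algorithm, the *current point* is the best among $x$ and the points that have passed (9) in the run under way.

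**Theorem 4.3.** *Let $r$ be $C^2$ on $\mathbb R^n$, let the initial level set of $f$ be bounded, and suppose the algorithm does not stop at a stationary point. Then the gradients at the starting points of the stages tend to zero.*

*Suppose further that an accumulation point $x^*$ of these points satisfies* (A1) *and* (A2)*, and that the list contains a sufficient matrix with $\kappa$ columns. Then the current point converges to $x^*$ with order at least $\tau_\kappa$, and with order at least $2$ if $S^*=0$.*

*The condition on the list always holds for the long list. It holds for the short list for almost all $v_1,\dots,v_n$.*

*Proof.* The gradient is Lipschitz on bounded sets. So Step 1 uses a bounded number of evaluations and lowers $f$ by at least a fixed multiple of $\|g\|^2$. Step 2 never raises $f$. This proves the first assertion.

On a ball about $x^*$, the quantities $f-f(x^*)$, $\|g\|^2$ and $\|x-x^*\|^2$ are comparable. Near $x^*$, each replacement of $x$ moves it by at most $\|g(x)\|^{1/4}$ and does not raise $f$. So once $x$ is close enough to $x^*$, it stays in the ball, as do all points that pass (9). Monotonicity of $f$ then gives convergence to $x^*$.

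Put $q^*=0$ if $S^*=0$, and $q^*=\kappa$ otherwise. By Theorem 4.2, in every late stage some listed matrix with $q^*$ columns passes all the tests if it is reached. Hence late stages use only $q\le q^*$, and stage $\nu$ contains a run of $\nu$ passed steps. The first $N$ evaluations therefore involve $O(\sqrt N)$ stages and runs. Each run makes at most $q+2$ evaluations besides its passed steps. So $N-O(\sqrt N)$ of the evaluations are passed steps.

Let $\Lambda=\ln\ln\bigl(1/(f-f(x^*))\bigr)$ at the current point. It is nondecreasing in the late stages. In a late run from $x$ we have $f(x)-f(x^*)\ge\theta^9$. If $z_k$ passes (9), then

$$f(z_k)-f(x^*)\le C\theta^{2u_k}\le\theta^{u_k}.$$

By (11), $k$ passed steps raise $\Lambda$ by at least $k\ln\tau_{q^*}-\ln9$. Summing over the runs gives

$$\Lambda\ge N\ln\tau_{q^*}-O(\sqrt N),$$

which proves the order.

The statements about the lists follow from Lemma 2.1. A nonzero polynomial of degree at most $3n^4$ cannot vanish on the whole grid that defines the long list. Its zero set has measure zero, and only countably many points satisfy (A2). ∎

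## 5. Optimality

A *deterministic method* is any rule that chooses evaluation points $z_1,z_2,\dots$, each as a function of the values of $r$ and $A$ at the earlier ones. Its memory and arithmetic are unrestricted.

The adversary below alters Hessian blocks of size $q$. Because Hessians are symmetric, each alteration moves the minimizer in only one direction, which the method could anticipate. We therefore couple $4q$ blocks through an affine residual.

**Lemma 5.1.** *Let $q\ge1$, $K=4q$ and $x=(\xi_1,\dots,\xi_K,\zeta)$ with $\xi_j\in\mathbb R^q$, where $\zeta$ may be absent. Fix quadratic forms $Q_1,\dots,Q_K$ in $x$ and finitely many auxiliary quadratic forms $Q_l'$. For every deterministic method there are $\eta,C>0$ and a $C^3$ residual $r$ with these properties.*

*(a) $f$ is uniformly convex, and its minimizer $x^*$ satisfies* (A1) *and* (A2)*.*

*(b) $\mathcal H$ is spanned by the matrices $\nabla^2Q_l'$ and $\eta\nabla^2Q_j+E_j$, where $E_j$ is symmetric, supported in the diagonal block of $\xi_j$, and $\|E_j\|\le\eta$.*

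*(c) $\|z_k-x^*\|\ge\exp(-C\tau_q^k)$ for all $k\ge1$.*

*Proof.* **The coupling.** Let $a_j=(1,j,\dots,j^{q-1})^T$. Let $M_0$ be the symmetric matrix whose $(\xi_i,\xi_j)$ block is $a_ja_i^T$ and which is zero elsewhere. Choose $\beta>0$ so that $M=I+\beta M_0$ is positive definite. For unit vectors $w_j$ in block $j$ and $w_i'$ in block $i\ne j$,

$$w_i'^TMw_j=\beta\,(w_i'^Ta_j)(a_i^Tw_j).$$

A nonzero vector in $\mathbb R^q$ is orthogonal to at most $q-1$ of the $a_j$. If $J$ and $J'$ are sets of $2q$ blocks, then $J'\times J$ contains at least $4q^2-2q$ pairs with $i\ne j$. The product above vanishes for at most $4q(q-1)$ of them, so it is nonzero for some pair. By compactness there is $c_0>0$ such that

$$\max_{i\in J',\,j\in J}|w_i'^TMw_j|\ge c_0$$

for all such sets and unit vectors. As $K=4q$, it follows that for every $J$ of size $2q$,

$$\max_{j\in J}|w_i'^TMw_j|\ge c_0\quad\text{for at least }2q\text{ indices }i. \tag{12}$$

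**The residuals.** Let $\chi$ be smooth, equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$. We use residuals

$$r=\left(M^{-1/2}x,\ (1+\varphi_j)_{j\le K},\ (\eta\chi Q_l')_l\right). \tag{13}$$

Initially $\varphi_j=\eta\chi Q_j$. We shall add to each $\varphi_j$ perturbations whose $C^3$ norms sum to at most $\eta$. Hence $\nabla^2f=M^{-1}+O(\eta)$ on $\mathbb R^n$ throughout, and $f$ is uniformly convex for small $\eta$. Constants in $O(\cdot)$ depend only on the dimensions, $M$, $\chi$ and the fixed forms.

Fix $\varepsilon_0\in(0,1)$ and set $\varepsilon_k=\varepsilon_0$ for $k<0$. With a small $\gamma>0$, to be chosen after $\eta$, define for $k\ge0$

$$\sigma_k=\gamma2^{-k}\varepsilon_k\varepsilon_{k-q},\qquad\varepsilon_{k+1}=\frac{c_0\sigma_k}{12q}. \tag{14}$$

For small $\gamma$ the sequence $\varepsilon_k$ is nonincreasing.

**The induction.** After $k$ evaluations we shall have a residual with minimizer $y_k$, a set $J$ of $2q$ blocks, and unit vectors $w_j$ in those blocks such that

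$$w_j^T(z_l-z_k)=0\quad(k-q<l\le k),\qquad h_j:=w_j^T(y_k-z_k)\ge2\varepsilon_k. \tag{15}$$

We shall also have $\|y_{l+1}-y_l\|=O(\sigma_l)$ for $l<k$. For small $\gamma$ this implies

$$\|y_k-y_l\|\le\varepsilon_l/4,\qquad\|z_l-y_k\|\ge\varepsilon_l\qquad(0\le l\le k), \tag{16}$$

the second inequality by (15) at step $l$. To start, note that $y_0=0$. Choose any $J$ and $w_j$, and take the fictitious points $z_l=-2\varepsilon_0\sum_{j\in J}w_j$ for $l\le0$.

The first $k$ answers determine $z_{k+1}$. In every block $i$ choose a unit vector $w_i'$ orthogonal to the $q-1$ vectors $z_l-z_{k+1}$ with $k+1-q<l\le k$. Let $J'$ consist of $2q$ indices satisfying (12). For $s\in[-1,1]^J$ put

$$d(s)=-\sigma_kM\sum_{j\in J}s_jw_j.$$

For $i\in J'$, the affine function $s\mapsto w_i'^T(y_k+d(s)-z_{k+1})$ has a coefficient of modulus at least $c_0\sigma_k$. Its modulus is therefore below $3\varepsilon_{k+1}$ on at most a fraction $3\varepsilon_{k+1}/(c_0\sigma_k)=1/(4q)$ of the cube. Choose $s$ for which all $2q$ moduli are at least $3\varepsilon_{k+1}$.

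Put $R=\varepsilon_{k-q}$ and $\bar h_j=\min(h_j,R)\in[\varepsilon_k,R]$. For $j\in J$, add to $\varphi_j$ the function

$$\psi_j(x)=\frac{\sigma_ks_j}{2\bar h_j}\left(w_j^T(x-y_k)+\bar h_j\right)^2\chi\!\left(\frac{x-y_k}{R}\right).$$

This function and its gradient vanish at $z_1,\dots,z_k$:

- If $l\le k-q$, then $\|z_l-y_k\|\ge R$ by (16).
- If $l>k-q$, then $w_j^T(z_l-y_k)=-h_j$. Either $h_j\le R$ and the squared factor vanishes, or $\|z_l-y_k\|>R$.

So the earlier answers remain valid. The $C^3$ norm of $\psi_j$ is $O(\sigma_k/(\varepsilon_kR))=O(\gamma2^{-k})$, and these norms sum to at most $\eta$ for small $\gamma$.

We have $\nabla\psi_j(y_k)=\sigma_ks_jw_j$ and $|\psi_j(y_k)|\le\sigma_k$. The gradient of the new objective at $y_k$ is thus

$$\sum_{j\in J}\left[(1+\varphi_j+\psi_j)\nabla\psi_j+\psi_j\nabla\varphi_j\right](y_k)=\sigma_k\sum_{j\in J}s_jw_j+O(\eta\sigma_k).$$

Since the Hessian is $M^{-1}+O(\eta)$ everywhere, the new minimizer satisfies

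$$y_{k+1}=y_k+d(s)+O(\eta\sigma_k).$$

By (14), we can fix $\eta$, independently of $k$ and $\gamma$, so that the last term has norm at most $\varepsilon_{k+1}$. Then (15) holds at step $k+1$ with $J'$ and suitable signs of the $w_i'$. Evaluation $k+1$ is answered with the new residual.

**The limit.** The perturbations are summable in $C^3$, and the limiting residual agrees with every answer. Its minimizer is $x^*=\lim y_k$, and (a) holds.

By (16), $\|x^*-y_k\|\le\varepsilon_k/4$ for all $k\ge0$. So every cutoff equals $1$ near $x^*$, and each $\nabla^2\psi_j(x^*)$ is a multiple of $w_jw_j^T$. The first $n$ components of (13) are linear and nonsingular, so the other components of a normal vector can be prescribed freely. This proves (b).

Finally, $\|z_k-x^*\|\ge\varepsilon_k$. By (14), $L_k=\ln(1/\varepsilon_k)$ satisfies $L_{k+1}=L_k+L_{k-q}+O(k+1)$. Hence $L_k=O(\tau_q^k)$, which proves (c). ∎

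**Theorem 5.2.** *In each case below, every deterministic method of the stated kind satisfies*

$$\|z_k-x^*\|\ge\exp(-C\tau_q^k)\qquad(k\ge1)$$

*for some $C$ and some problem with the stated structure. That problem has $r\in C^3$ and $f$ uniformly convex, and it satisfies* (A1) *and* (A2)*. Its dimensions depend only on $q$ and the case.*

*(a) The method uses $r$ and $A$, $\mathcal H$ splits into blocks of size at most $b$, and $q=2b$.*

*(b) The method uses $r$ and $A$, $\mathcal H$ splits into regular blocks of size at most $b$, and $q=b+1$.*

*(c) The method uses only $f$ and $g$, $\mathcal H$ splits into regular blocks of size one, $q\ge1$ is arbitrary, and $n=4q^2$.*

*Proof.* We apply Lemma 5.1, making the same choice for each $j$.

(a) Write $\xi_j=(h,u)$ with $h,u\in\mathbb R^b$. Take $Q_j=\|h\|^2$, and take all products of two components of $u$ as auxiliary forms. The $hh$ block of $\eta\nabla^2Q_j+E_j$ is positive definite. By completing the square, the corresponding form is a form in $\tilde h=h+Nu$, for some matrix $N$, plus a form in $u$. The latter is a combination of auxiliary forms. So $\mathcal H$ splits in the coordinates $\tilde h$ and $u$.

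(b) For $b=1$ the blocks in (a) are regular. For $b\ge2$ write $\xi_j=(h,u)$ with $h\in\mathbb R$ and $u\in\mathbb R^b$, and give each $j$ its own further variables $\zeta_1,\dots,\zeta_{b-1}$. Take $Q_j=h\zeta_1$. As auxiliary forms take $h^2$, the products $h\zeta_l$ for $l\ge2$, and all products of two components of $u$.

Modulo the auxiliary forms, the form with Hessian $\eta\nabla^2Q_j+E_j$ equals $h\tilde\zeta_1$, where $\tilde\zeta_1=\eta\zeta_1+c^Tu$ for some $c$. So each $j$ contributes two blocks of size $b$. One consists of all forms in $u$. The other consists of the products of $h$ with the linear forms in $(h,\tilde\zeta_1,\zeta_2,\dots,\zeta_{b-1})$. The first is regular, and so is the second, with $v$ the coordinate vector of $h$.

(c) Take $Q_j=0$, with no auxiliary forms and no $\zeta$. Apply the lemma to the method when it is supplied with $f+n/2$ and $g$. The resulting $E_j$ lie in different blocks, so one orthonormal basis $p_1,\dots,p_n$ diagonalizes them all. Append the residuals

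$$\cos\left((p_l^T(x-x^*))^2\right),\qquad\sin\left((p_l^T(x-x^*))^2\right),\qquad l=1,\dots,n.$$

The new objective is $f+n/2$, so the method produces the same points. The new space $\mathcal H$ is spanned by the matrices $p_lp_l^T$. ∎

With the long list, the algorithm of Section 2 is a single deterministic method. Theorems 3.2, 4.3 and 5.2 therefore determine the best order that such methods can guarantee, over all dimensions, on uniformly convex $C^2$ problems satisfying (A1) and (A2). It is exactly $\tau_{2b}$ for blocks of size at most $b$, and exactly $\tau_{b+1}$ for regular blocks. Taking $b=q-1$ shows that it is exactly $\tau_q$ for problems of index at most $q$, for every $q\ge2$.

## 6. Conclusion

When the second fundamental form of the model splits into small blocks, a bounded number of Jacobian differences determines the whole second-order term through (5). Under (A1) and (A2) this gives an invariant secant method whose order does not depend on the number of variables or the size of the residual. The order is optimal among deterministic methods, and values of $f$ and $g$ alone cannot deliver it.

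The results have limits. Cost is counted in evaluations, and each update solves an eigenvalue problem of order $n^2$, which is much more work than a Gauss–Newton step. The neighbourhood in Theorem 4.2 depends on the problem and the directions, and no numerical experiments are reported. Optimality is a worst-case statement about deterministic methods under (A1). It does not exclude faster methods for smoother residuals or for one particular model.
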